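# Encoding Assignment Objectives as *n*-Processor Cutsets

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Stone expressed the cost of assigning program modules to $n$ processors as the weight of a cutset, up to an additive constant. We ask which objectives can be expressed in this way when auxiliary nodes are allowed, and how heavy the cutsets must become. For $n\ge3$ every objective has an exact encoding. The least possible height, meaning the cutset weight of the costliest assignment, lies between $(L+\Lambda)/3$ and $O(\Lambda+L\log n)$. Here $L$ sums the worst effects of moving each module, and $\Lambda$ sums the worst effects of evacuating each processor. The logarithm is sometimes necessary. For Stone's own objectives we determine the least height within an absolute constant factor. In one example his graph has height $n(n-1)$ and the optimum is $\Theta(n\log n)$. These bounds place no limit on the number of nodes, but the construction takes polynomial time for integer objectives with small circuits and polynomially bounded sensitivities. As an application, we give two graphs that have a common optimum for every grouping of the processors into fewer than $n$ groups, but no common $n$-processor optimum.**

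*Index Terms*—**Assignment testers, cutsets, expressive power, module assignment, multiway cuts, switching networks.**

## I. Introduction

Stone [18] turned the assignment of modules to processors into a graph partitioning problem. Communication costs become branches between modules, and running times become branches from modules to processors. With three or more processors some of the latter weights can be negative, so he raises them. This adds the same amount to the cost of every assignment, and an exact algorithm is unaffected.

Dahlhaus *et al.* [8] later proved that the partitioning problem, now called multiway cut, is NP-hard for three processors. Attention has since turned to approximation, from Călinescu *et al.* [5] to Brakensiek *et al.* [4]. For approximation the added amount matters, because a relative error in the cutset is charged on the inflated weight. This raises two questions about Stone's construction. Could a different graph encode the same costs with less inflation? And what would it take to encode other objectives, such as queueing delay or the number of processors in use?

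Earlier work concentrates on whether an encoding exists and how many nodes it has. For two processors an encodable objective must be submodular (Kolmogorov and Zabih [15]), and Živný *et al.* [21] showed that this condition is not sufficient. Boykov *et al.* [3] use essentially Stone's $n$-processor graph for the Potts model. Cohen *et al.* [7] give an algebraic theory of expressibility, De las Cuevas and Cubitt [9] study universal spin models, and Anthony *et al.* [1] count the auxiliary variables needed to make a Boolean objective quadratic. Trevisan *et al.* [19] optimize the weights of gadgets for particular small constraints.

The failure of submodularity for three processors was found in [8]. From there, standard gadgets give some encoding of any objective, with a weight that grows with its table of values or with a circuit for it. Probabilistically checkable proofs can remove this kind of dependence, as in the work of Khanna *et al.* [14], and we use them for that purpose.

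Our contribution is to identify what the weight must depend on, uniformly in the number of processors. Two sensitivities of the objective, one to modules and one to processors, determine it within a factor $O(\log n)$ for every $n\ge3$. No better factor is possible in terms of these two quantities. For running times and communication costs, a third quantity closes the gap to an absolute constant. The results concern representation, and we claim no new approximation ratio.

Section II defines the model, and Section III states three known results that we use. Section IV proves the lower bounds, and Section V constructs the encoding. Section VI settles the case of Stone's objectives. Section VII applies the construction to his conjecture about the information in two-processor flows. The last section lists open questions.

## II. The Model

There are $k$ modules and $n\ge3$ processors. Write $[n]=\{1,\dots,n\}$. An *assignment* is a vector $x\in[n]^k$, and an *objective* is any function $f:[n]^k\to\mathbb R$. All constants hidden in asymptotic notation are absolute, and $\log$ has base two.

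A *network* is a finite undirected graph with nonnegative branch weights, in which parallel branches are allowed. It has distinguished nodes $S_1,\dots,S_n$, module nodes $M_1,\dots,M_k$, and any number of auxiliary nodes. A *labeling* $y$ gives each node a label in $[n]$, with $y(S_j)=j$. Its *cutset* consists of the branches whose ends have different labels. Let $F_G(x)$ be the least cutset weight in $G$ among labelings with $y(M_v)=x_v$ for all $v$.

*Definition:* The network $G$ *encodes* $f$ if $F_G-f$ is constant. The *height* of $G$ is $\max_x F_G(x)$. We write $H(f)$ for the infimum of the heights of networks that encode $f$.

If $\min f=0$, the added constant is the height minus $\max f$. A cutset within a factor $1+\varepsilon$ of the minimum gives an assignment whose additive error is at most $\varepsilon$ times the height. The height never exceeds the total weight of the branches, and all of our upper bounds are bounds on total weight.

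To *evacuate* processor $j$ is to move all of its modules together to one other processor, which may already be occupied.

*Definition:* Let $\ell_v$ be the largest change in $f$ caused by moving module $v$ alone. Let $\lambda_j\ge0$ be the largest increase in $f$ caused by evacuating processor $j$. Both maxima range over all initial assignments and all destinations. Put
$$L(f)=\sum_v\ell_v,\qquad \Lambda(f)=\sum_j\lambda_j .$$

Moving the modules one at a time shows that $\max f-\min f\le L(f)$.

A *Stone objective* has the form
$$f(x)=\sum_v T_v(x_v)+\sum_{u<v}c_{uv}\,\mathbf 1\{x_u\ne x_v\},\tag{1}$$
with finite running times $T_v(j)$ and communication costs $c_{uv}\ge0$. We associate three numbers with it:
$$W=\sum_{u<v}c_{uv},\qquad
\Lambda_T=\sum_j\max_i\sum_v\bigl(T_v(i)-T_v(j)\bigr)^+,$$
$$\Delta_T=\sum_v\Bigl(\max_iT_v(i)-\frac1n\sum_jT_v(j)\Bigr).$$
The number $\Lambda_T$ is the value of $\Lambda$ for the running-time part of (1). Indeed, the worst evacuation from $j$ to $i$ starts with exactly those modules on $j$ that run more slowly on $i$.

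With the most economical shift of weights, Stone's graph joins $M_u$ to $M_v$ with weight $c_{uv}$ and joins $M_v$ to $S_j$ with weight $\max_iT_v(i)-T_v(j)$. Its total weight is $W+n\Delta_T$. A random assignment cuts each branch with probability $1-1/n$, so its height is $\Theta(W+n\Delta_T)$.

As a running example, take $k=n$ modules that do not communicate. Module $v$ costs one unit on processor $v$ and nothing elsewhere. Then $L=\Lambda=n$ and $\Delta_T=n-1$, and Stone's graph has height $n(n-1)$.

## III. Multiflows, Superconcentrators, and Testers

We use the following results as black boxes.

*Multiflow Theorem (Lovász [16], Cherkassky [6]):* Let $K$ be a set of nodes in an undirected capacitated graph. For $t\in K$, let $c(t)$ be the minimum weight of a cut separating $t$ from $K\setminus\{t\}$. There is a fractional packing of paths, each joining two distinct nodes of $K$, that respects the capacities and has total value $\frac12\sum_{t\in K}c(t)$.

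A *superconcentrator* of order $N$ is an acyclic directed graph with $N$ inputs of indegree zero and $N$ outputs of outdegree zero. Any $r$ inputs must be joined to any $r$ outputs, in some order, by $r$ node-disjoint paths.

*Superconcentrator Theorem (Valiant [20], Gabber and Galil [13]):* Superconcentrators of order $N$ with $O(N)$ edges exist and can be constructed in polynomial time.

The third result concerns assignment testers, also called probabilistically checkable proofs of proximity [2], [11]. We state it with the constant alphabet written in binary.

*Tester Theorem (Dinur [10, Sec. 9]):* There are constants $r_0$ and $\varepsilon_0>0$ and a polynomial-time algorithm with the following behavior. Given a satisfiable Boolean circuit with $Q$ input bits, it produces a list of constraints on those bits and on additional proof bits. Each constraint involves at most $r_0$ bits, and:

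1) if the circuit accepts an input, some proof satisfies every constraint;

2) if an input has Hamming distance $d$ from the set of accepted inputs, every proof violates at least a fraction $\varepsilon_0d/Q$ of the constraints.

## IV. Lower Bounds on the Height

A node can affect the objective only as strongly as it is connected to the rest of the network. The multiflow theorem lets us add these requirements.

*Theorem 1:* Every network that encodes $f$ has height at least $(L(f)+\Lambda(f))/3$.

*Proof:* Let $K$ consist of the module nodes and the distinguished nodes. For $t\in K$, choose a node set $U_t$ with $U_t\cap K=\{t\}$ and boundary weight $c(t)$. Giving all of $U_t$ a single label increases the weight of a labeling by at most $c(t)$.

To move module $v$, take an optimal labeling for the initial assignment and give all of $U_{M_v}$ the new label. Hence $\ell_v\le c(M_v)$.

To evacuate $j$ to $i$, first replace the label $j$ by $i$ everywhere, including at $S_j$. This cuts no new branch. Then give all of $U_{S_j}$ the label $j$. Hence $\lambda_j\le c(S_j)$.

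There is therefore a path packing of value at least $(L+\Lambda)/2$. Under a uniformly random assignment $x$, the ends of each path get different labels with probability at least $1-1/n\ge2/3$. Every such path meets the cutset, so $\mathbb E F_G(x)\ge(L+\Lambda)/3$. ∎

The second bound charges a network for being able to connect a module to many different places. It is in the spirit of Shannon's bound for telephone exchanges [17], but counting states does not prove it, since a light network can have arbitrarily many nodes. We combine a Johnson-type bound on list size with rounding at a random threshold, as in [5].

For $q\le n$, let $\Delta_q(f)$ be the maximum of $f$ over $[n]^k$ minus its mean over $[q]^k$.

*Theorem 2:* If $512\le q\le n$, every network that encodes $f$ has height at least
$$\frac{\ln(q/8)}{34}\,\Delta_q(f).$$

*Proof:* Draw $x$ uniformly from $[q]^k$, and let $y$ be an optimal labeling for $x$, chosen by a fixed rule. Put $d(u,u')=\Pr[y(u)\ne y(u')]$. Summing over the branches with their weights gives
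$$\sum_{uu'}w_{uu'}\,d(u,u')=\mathbb E F_G(x).\tag{2}$$
We shall convert $y$ cheaply into a labeling for any prescribed assignment $x'$.

*Scores.* Put $\tau=q^{-1/3}\le1/8$. For a node $u$ and a module $v$ define
$$\alpha_v(u)=\Pr[y(u)=x_v],\qquad I(u)=\{v:\alpha_v(u)\ge\tau\}.$$
For distinct modules, the events $y(u)=x_v$ intersect with probability at most $1/q=\tau^3$. If $I(u)$ contained $\lceil2/\tau\rceil\le3/\tau$ modules, inclusion and exclusion would give $1\ge2-\frac92\tau$, which is false. Thus $|I(u)|<2/\tau$.

We discount the occasions on which a module shares its processor with another member of this list. Define
$$m_v(u)=\min\{1,(\alpha_v(u)/\tau-1)^+\},\qquad
g_v(u)=\prod_{v'\ne v:\ x_{v'}=x_v}\bigl(1-m_{v'}(u)\bigr),$$
$$\beta_v(u)=\mathbb E\bigl[\mathbf 1\{y(u)=x_v\}\,g_v(u)\bigr],\qquad
\gamma_v(u)=\max\{\beta_v(u),2\tau\}.$$
Of these quantities only $g_v(u)$ is random. Since $m_{v'}(u)$ vanishes for $v'\notin I(u)$,
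$$\alpha_v(u)\le\beta_v(u)+|I(u)|\tau^3\le\beta_v(u)+2\tau^2\le\tfrac98\gamma_v(u).\tag{3}$$

*Variation of the scores.* We claim that for any two nodes
$$\sum_v|\gamma_v(u)-\gamma_v(u')|\le10\,d(u,u').\tag{4}$$
Write $d=d(u,u')$ and $J=\{v:\gamma_v(u)>\gamma_v(u')\}$. Each $v\in J$ has $\beta_v(u)>2\tau$. It therefore lies in $I(u)$, has $m_v(u)=1$, and satisfies
$$\gamma_v(u)-\gamma_v(u')\le
\mathbb E\bigl[\mathbf 1\{y(u)=x_v\ne y(u')\}\,g_v(u)\bigr]
+\mathbb E\bigl(g_v(u)-g_v(u')\bigr)^+ .$$
If two members of $J$ share a processor, both have $g_v(u)=0$. The first terms thus sum over $J$ to at most $d$.

For the second term we have
$$\bigl(g_v(u)-g_v(u')\bigr)^+\le\sum_{v'\ne v}\mathbf 1\{x_{v'}=x_v\}\bigl(m_{v'}(u')-m_{v'}(u)\bigr)^+ .$$
Only $v'\in I(u')$ contribute. Each difference is at most $d/\tau$, because $|\alpha_{v'}(u)-\alpha_{v'}(u')|\le d$. The expectation is at most $(2/\tau)\,\tau^3\,(d/\tau)=2\tau d$, and its sum over $J$ is at most $4d$. So $J$ contributes at most $5d$ to (4). Exchanging $u$ and $u'$ proves the claim.

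*Relabeling.* Independently of $x$, draw $\theta\in(2\tau,1)$ with $\ln\theta$ uniform. Let
$$R_v=\{u:\ y(u)=x_v,\ \gamma_v(u)>\theta\}.$$
At $M_v$ we have $\alpha_v=1$ and $\alpha_{v'}=\tau^3$ for $v'\ne v$. Thus $\gamma_v(M_v)=1$ and $M_v\in R_v$. At every other module node and at every distinguished node, $\alpha_v\le\tau^3$, so none of these nodes lies in $R_v$.

If a node lies in some $R_v$, relabel it $x'_v$ for the least such $v$. Leave the other nodes alone. The result is a labeling for $x'$.

A previously uncut branch $uu'$ can become cut only if, for some $v$, both ends had label $x_v$ and $\theta$ lies between $\gamma_v(u)$ and $\gamma_v(u')$. Let $\gamma$ be the smaller of these two scores. By (3) the first event has probability at most $\frac98\gamma$. The second is independent of it and has probability at most
$$\frac{|\gamma_v(u)-\gamma_v(u')|}{\gamma\,\ln(1/(2\tau))}.$$
Now $\ln(1/(2\tau))=\frac13\ln(q/8)$. Summing over $v$ by (4), and then over the branches by (2), we obtain
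$$F_G(x')-\mathbb EF_G(x)\le\frac{34}{\ln(q/8)}\,\mathbb EF_G(x).$$
Choose $x'$ to maximize $f$. The left side is then $\Delta_q(f)$, and $\mathbb EF_G(x)$ is at most the height. ∎

In the running example $\Delta_n=n-1$, so every encoding has height $\Omega(n\log n)$.

## V. Encoding an Arbitrary Objective

The network will hold a *claimed* assignment $z$ in a collection of two-valued nodes and will charge $f(z)$. The claim also sets the switches of an exchange. These connect the modules claimed to be on processor $j$ to a common hub, and connect that hub to $S_j$. If the true assignment is $x$, enough connections will be cut to pay for $f(x)-f(z)$.

A *gadget* consists of branches and private nodes attached to some external nodes. It *charges* $\varphi$ if its least cutset weight, as a function of the external labels, is $\varphi$ plus a constant. Charges add when the gadgets have disjoint sets of private nodes.

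A *bit* of type $\{a,b\}$ is an auxiliary node that is permitted only the labels $a$ and $b$. We may impose such restrictions freely and remove them at the end. To remove one, let $D$ be the weight incident with the bit, and join the bit to both $S_a$ and $S_b$ with weight $D$. The new branches cost $D$ under a permitted label and $2D$ otherwise, so passing to a permitted label never hurts. Doing this for all bits multiplies the total weight by at most five.

*Lemma 1:* A function $\varphi$ of a bounded number of bits, of any types, can be charged by a gadget of total weight $O(\max\varphi-\min\varphi)$.

*Proof:* A branch to a distinguished node charges any desired nonnegative amount for either value of one bit.

Next consider two bits $s,s'$ and permitted values $a,a'$ for them. We charge $w$ for violating the implication $s=a\Rightarrow s'=a'$ in one of three ways.

1) If $a=a'$ and the types differ, join the bits with weight $w$ and charge $w$ for $s=a$.

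2) If $a=a'$ and the types agree, join them with weight $w/2$. Charge $w/2$ for $s=a$ and $w/2$ for $s'\ne a$.

3) If $a\ne a'$, choose a third label $c$. Introduce bits $t$ of type $\{a,c\}$ and $t'$ of type $\{c,a'\}$. By the first two cases, charge $w$ for violating each of
$$s=a\Rightarrow t=a,\qquad t'=c\Rightarrow t=c,\qquad t'=a'\Rightarrow s'=a'.$$
The least number of violations is one when $s=a$ and $s'\ne a'$, and zero otherwise.

We finish with the usual reduction of a negative monomial [12], [15]. For each pattern $P$ of the given bits, put $w_P=\max\varphi-\varphi(P)$ and introduce a new bit with values called *on* and *off*. Charge $w_P$ if it is off. If it is on, charge $w_P$ for each given bit that disagrees with $P$. The minimum is zero at $P$ and $w_P$ at every other pattern. The sum over $P$ is $\varphi$ plus a constant. ∎

The next gadget handles arbitrary labels with a weight that does not grow with $n$. A single copy of its basic part would favor particular labels, so we average over all pairs of processors.

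*Lemma 2:* Let $u,u'$ be nodes and let $s$ be a bit. A gadget of total weight $O(1)$, called a *switch*, charges one if $s$ is on and $y(u)\ne y(u')$, and zero otherwise.

*Proof:* Put $\omega=1/(n^2-3n+4)$. For every ordered pair $a\ne b$ in $[n]$, introduce a bit $s_{ab}$ of type $\{a,b\}$. Also introduce an unrestricted *junction* node, joined with weight $\omega$ to each of $u$, $u'$, $S_a$, and $s_{ab}$.

Prescribe $s_{ab}=b$ when $s$ is on and $s_{ab}=a$ when it is off. By Lemma 1, charge $\omega$ for a deviation. Correcting a deviation saves $\omega$ and loses at most $\omega$, so we may assume there is none. The total weight is $O(n^2\omega)=O(1)$.

A junction does best to take the most frequent label among its four neighbors. In units of $\omega$ the costs are as follows.

1) If $s$ is off, the junction costs $\mathbf 1\{y(u)\ne a\}+\mathbf 1\{y(u')\ne a\}$. The sum over all pairs is $2(n-1)^2$.

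2) If $s$ is on and $y(u)=y(u')$, it costs $2-\mathbf 1\{y(u)\in\{a,b\}\}$. The sum is again $2(n-1)^2$.

3) If $s$ is on and $y(u)\ne y(u')$, it costs three when the four labels are distinct and two otherwise. The sum is $2n(n-1)+(n-2)(n-3)$.

The last sum exceeds the others by $n^2-3n+4=1/\omega$. ∎

Now fix positive integers $a_v\ge\ell_v$ and $b_j\ge\lambda_j$, and put
$$A=\sum_va_v,\quad B=\sum_jb_j,\quad \mu=\frac{2A+B}{n},\quad b'_j=b_j+\lceil\mu\rceil,\quad p=\min\{k,n\}.$$
Since $B\ge n$, the sum $B'=\sum_jb'_j$ lies between $2A$ and $2A+3B$. The allowance $\mu$ pays for cyclic exchanges among occupied processors, which evacuations alone may be unable to perform.

*Lemma 3:* For every assignment $z$ and every map $\sigma:[n]\to[n]$,
$$f(\sigma\circ z)-f(z)\le\sum_{j:\ \sigma(j)\ne j}b'_j .$$

*Proof:* Initially call $j$ *pending* if $\sigma(j)\ne j$. We maintain that each pending processor holds exactly its original modules, and that all other modules are at their destinations.

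If $j$ is pending and $\sigma(j)$ is not, evacuate $j$ to $\sigma(j)$. This raises $f$ by at most $b_j$, and $j$ ceases to be pending.

If processors remain pending and there is no such $j$, they contain a cycle $j_1\to\dots\to j_r\to j_1$ of $\sigma$. By averaging, some processor $e$ currently holds a set $X$ of modules with
$$2\sum_{v\in X}a_v+b_e\le\mu .$$
Move the modules of $X$ off $e$, one at a time. If $e$ is on the cycle, number the cycle so that $e=j_r$, and evacuate $j_{r-1}$ to $j_r$, and so on down to $j_1$ to $j_2$. If $e$ is not on the cycle, first evacuate $j_r$ to $e$, then make the same evacuations, and finally evacuate $e$ to $j_1$.

Every module outside $X$ is now where a rotation of the cycle would put it. Move the modules of $X$ individually to complete that rotation. The total increase is at most $\sum_ib_{j_i}+\mu$, and the processors of the cycle cease to be pending. Repetition gives the bound. ∎

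For an assignment $z$ put
$$A_j=\sum_{v:\ z_v=j}a_v,\qquad t_j=\min\{A_j,b'_j\}.$$
Call $j$ *used* if $A_j>0$. At most $p$ processors are used.

*Lemma 4:* There is a graph $\Gamma$ containing all the nodes $M_v$ and $S_j$, with $O(B+A\log 2p)$ edges, that has the following property. For every $z$ we can choose a hub node $h_j$ for each used $j$, together with

1) $a_v$ paths from $M_v$ to $h_{z_v}$ for each module $v$, and

2) $t_j$ paths from $S_j$ to $h_j$ for each used $j$.

The paths are edge-disjoint, and paths belonging to different processors share no node. The graph and the paths can be found in time polynomial in $A+B$.

*Proof:* We begin with a classical halving recursion. A *distributor* of depth $h$ has $N=2^hs$ inputs, and its outputs form $2^h$ blocks of size $s$. If some of the inputs each request a block, with at most $s$ requests per block, it must connect them to their blocks by node-disjoint paths.

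At depth zero the inputs are the outputs. At depth $h>0$, take two superconcentrators of order $N$ that share their inputs. Let half the outputs of each serve as the inputs of its own distributor of depth $h-1$. Requests for the first half of the blocks use one superconcentrator, and the remaining requests use the other. This takes $O(Nh)$ edges.

Choose $2p\le2^h<4p$ and $s=\lceil2A/p\rceil$. Since $A\ge p$, we have $4A\le N\le12A$. Join each $M_v$ to $a_v$ inputs of its own. Identify $A$ further inputs with outputs of one more superconcentrator, of order $B'$. Join each $S_j$ to $b'_j$ inputs of its own in that superconcentrator.

Number the blocks from zero. For $0\le r\le h$ and $0\le i<2^{h-r}$, introduce a hub $(r,i)$ adjacent to all outputs whose block numbers lie in $[\,i2^r,(i+3)2^r)$. Each output meets at most $3(h+1)$ hubs, so the number of edges is as stated.

Given $z$, we have $\sum_jt_j\le A$. The extra superconcentrator can therefore bring $t_j$ paths from each $S_j$ to the distributor. Counting the paths from modules, processor $j$ now has at most $2A_j$ paths. Allot it an interval of $\lceil2A_j/s\rceil$ consecutive blocks. These intervals can be disjoint, since their lengths total at most $2p$. Route each path to a block in its interval, with at most $s$ paths per block.

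If an interval starts at block $g$ and has length in $[2^r,2^{r+1})$, give it the hub $(r,\lfloor g/2^r\rfloor)$. This hub is adjacent to all outputs of the interval, and we extend the paths to it. Two intervals with the same $r$ start at least $2^r$ apart, so they receive different hubs. Each routing step is a maximum flow computation. ∎

Fix a deterministic rule for choosing these paths, and call their edges *active* for $z$.

*Lemma 5:* Let $y$ be a labeling of $\Gamma$ for the assignment $x$. For every $z$, at least $f(x)-f(z)$ of the edges active for $z$ are cut. For $z=x$, some labeling for $x$ cuts no active edge.

*Proof:* Put $\sigma(j)=y(h_j)$ for used $j$, and $\sigma(j)=j$ otherwise. Each path whose ends have different labels contains a cut edge. The number of cut active edges is thus at least
$$\sum_{v:\ x_v\ne\sigma(z_v)}a_v+\sum_{j:\ \sigma(j)\ne j}t_j.\tag{5}$$
Let $\sigma'(j)=\sigma(j)$ if $t_j=b'_j$, and $\sigma'(j)=j$ otherwise. Pass from $z$ to $\sigma'\circ z$ by Lemma 3. Pass from there to $\sigma\circ z$ by moving modules individually, at cost at most $A_j=t_j$ for each remaining $j$ with $\sigma(j)\ne j$. Finally move modules individually to reach $x$. The total increase in $f$ is at most (5).

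When $z=x$, give the label $j$ to all nodes on the paths of processor $j$. ∎

We can now assemble the network. Choose numbers $\theta_0<\dots<\theta_R$ that include every value of $f$ and have consecutive gaps at most one. The *control word* $c(z)$ consists of

1) the assignment $z$ written in binary;

2) one bit for each edge of $\Gamma$, which is on when that edge is active for $z$;

3) one value bit for each $i\in[R]$, which is on when $f(z)\ge\theta_i$.

Its length is
$$Q=k\lceil\log n\rceil+O(B+A\log2p)+R.\tag{6}$$
Apply the tester theorem to a circuit that accepts exactly the control words. The network contains the nodes of $\Gamma$, a bit for each of the $Q$ positions, and a bit for each proof bit. It makes three kinds of charge.

1) Each edge of $\Gamma$ is replaced by a switch governed by the bit of that edge.

2) The $i$th value bit is charged $\theta_i-\theta_{i-1}$ when it is on.

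3) The tester's constraints are given equal weights totaling $Q/\varepsilon_0$. Each constraint is charged its weight when violated.

By Lemmas 1 and 2 the total weight is $O(Q)$.

*Theorem 3:* Let $n\ge3$ and $p=\min\{k,n\}$.

a) Every objective $f$ is encoded by a network of total weight
$$O\bigl(\Lambda(f)+L(f)\log2p\bigr).$$

b) Suppose that $f$ is integer-valued and is given by a Boolean circuit, together with positive integers $a_v\ge\ell_v$ and $b_j\ge\lambda_j$ whose sums are $A$ and $B$. Then an encoding of total weight $O(B+A\log n)$ can be constructed in time polynomial in $A$, $B$, and the size of the circuit.

*Proof:* We first show that the network above encodes $f$. Fix $x$. Set the control bits to $c(x)$, use a proof that satisfies every constraint, and label $\Gamma$ as in the last sentence of Lemma 5. The total charge is $f(x)-\theta_0$.

Conversely, take any labeling for $x$. Let $c(z)$ be a control word nearest to its $Q$ control bits, at distance $d$. The third kind of charge is at least $d$.

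Now hold the labels on $\Gamma$ fixed and correct the control bits to $c(z)$. Each correction changes the sum of the first two kinds of charge by at most one. Afterwards the value bits charge $f(z)-\theta_0$, and by Lemma 5 the switches charge at least $f(x)-f(z)$. Before the corrections, these two kinds therefore charged at least $f(x)-\theta_0-d$. The original total was thus at least $f(x)-\theta_0$, as required.

For a), a constant objective needs no branches, so assume $L(f)>0$. Apply the construction to $tf$ for a large $t$, with
$$a_v=\lfloor t\ell_v\rfloor+1,\qquad b_j=\lfloor t\lambda_j\rfloor+1 .$$
We can take $R\le tL(f)+n^k+1$. By (6), $Q$ is $O(t\Lambda+tL\log2p)$ plus a quantity independent of $t$. Divide all weights by $t$, and take $t$ large enough that this last quantity is absorbed.

For b), evaluate $f$ at one assignment, and let the $\theta_i$ be the integers within $A$ of that value. Then $R=2A$. Since $k\le A$, equation (6) gives $Q=O(B+A\log n)$. A circuit of polynomial size recognizes the control words by reading $z$ and recomputing $c(z)$. The tester and the gadgets are constructed in polynomial time, because $n\le B$. ∎

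## VI. Running Times and Communication Costs

For Stone objectives the bounds can be made to meet. We split each module's running times at their median. Stone's graph handles the lower part, and the exchange of Section V handles the upper part.

*Theorem 4:* For $n\ge3$, every Stone objective (1) satisfies
$$H(f)=\Theta\bigl(W+\Lambda_T+\Delta_T\log n\bigr).$$

*Proof:* For the upper bound, let $m_v$ be a median of $T_v(1),\dots,T_v(n)$. Write $T_v=T_v^-+T_v^+$, where $T_v^-=\min\{T_v,m_v\}$ and $T_v^+=(T_v-m_v)^+$. Encode the communication costs directly, with total weight $W$.

Encode $T^-$ by joining $M_v$ to $S_j$ with weight $(m_v-T_v(j))^+$. At least half the processors $i$ have $T_v(i)\ge m_v$, so for each $j$
$$\sum_v(m_v-T_v(j))^+\le\frac2n\sum_i\sum_v(T_v(i)-T_v(j))^+
\le2\max_i\sum_v(T_v(i)-T_v(j))^+ .$$
These branches weigh at most $2\Lambda_T$ in all.

Encode $T^+$ by Theorem 3. The map $t\mapsto(t-m_v)^+$ is nondecreasing and does not enlarge differences, so this part has $\Lambda\le\Lambda_T$. At least half the running times of $v$ are at most $m_v$, so this part also has
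$$L=\sum_v\bigl(\max_iT_v(i)-m_v\bigr)\le2\Delta_T .$$
The union of the three networks proves the upper bound.

For the lower bound we treat the three terms separately.

*Communication.* Put all modules on a processor where $v$ runs fastest, and then move $v$ elsewhere. This shows that $\ell_v$ is at least the total communication weight at $v$. Thus $L(f)\ge2W$, and Theorem 1 gives $H(f)\ge2W/3$.

*Evacuation.* Given $i\ne j$, put the modules with $T_v(i)>T_v(j)$ on $j$ and all others on a third processor. Evacuating $j$ to $i$ leaves the communication cost unchanged. Thus $\Lambda(f)\ge\Lambda_T$, and $H(f)\ge\Lambda_T/3$.

*The logarithmic term.* Let $x'$ put each module on one of its slowest processors. In any encoding of $f$, identify the module nodes that share a processor in $x'$. The new network has no greater height. It encodes the restriction $f'$ of $f$ to assignments that keep these groups together.

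Among such assignments, $x'$ maximizes both the running time and the communication cost. When the groups are placed uniformly at random, each module is on a uniformly random processor. Hence $\Delta_n(f')\ge\Delta_T$. For $n\ge512$, Theorem 2 gives height $\Omega(\Delta_T\log n)$. For smaller $n$ the same follows from Theorem 1, since $L(f')\ge\Delta_n(f')$. ∎

Stone suggested estimating running times as proportional across processors, so that $T_v(j)=t_vs_j$ with $t_v\ge0$. In that case $\Lambda_T=n\Delta_T$, and his graph is optimal within a constant factor. In the running example it is too high by a factor $\Theta(n/\log n)$. By Theorem 4, this is the largest possible loss.

Table I gives four objectives for which our bounds are tight. The first two rows follow from Theorem 4, and the last from Theorems 1 and 3. In the third row the upper bound is Theorem 3. Its lower bound is Theorem 2 with $q=\lfloor k/2\rfloor$, for which $\Delta_q\ge k/2$, or Theorem 1 when $k<1024$.

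TABLE I

| Objective | $L$ | $\Lambda$ | Least height |
|---|---|---|---|
| Communication costs alone | $2W$ | $0$ | $\Theta(W)$ |
| Running example, $k=n$ | $n$ | $n$ | $\Theta(n\log n)$ |
| Number of processors in use, $2\le k\le n$ | $k$ | $0$ | $\Theta(k\log k)$ |
| Most modules on one processor, $k\ge2$ | $k$ | $n\lfloor k/2\rfloor$ | $\Theta(nk)$ |

With $W=k/2$, the first and third rows have the same $L$ and $\Lambda$. Thus no estimate based on $L$, $\Lambda$, $k$, and $n$ alone can close the logarithmic gap between Theorems 1 and 3.

## VII. Problems with Fewer Processors

Stone conjectured that the two-processor flows in a graph hold enough information to find its best $n$-processor partition. The hardness theorem of [8] excludes a polynomial-time procedure unless P = NP. It is also elementary that the flow values do not determine the optimum, as one sees by comparing a three-leaf star with a triangle. Theorem 3 gives an unconditional statement that extends to problems with $n-1$ processors.

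A *$q$-grouping* is a map $\pi:[n]\to[q]$. Its $q$-processor problem asks for a labeling by $[q]$ of minimum cutset weight in which each $S_j$ has label $\pi(j)$.

*Theorem 5:* There is an absolute constant $c>0$ such that, whenever $2\le q<n$, there are graphs $G$ and $G^+$ with distinguished nodes $S_1,\dots,S_n$ that have the following properties.

1) $G^+$ is obtained from $G$ by adding branches.

2) For every $q$-grouping, some labeling is optimal in both graphs and has the same weight in both. Every maximum flow in $G$ between disjoint sets of distinguished nodes is also a maximum flow in $G^+$.

3) No labeling is optimal for both $n$-processor problems. The optimum of $G^+$ is at least $1+c(n-q)/(n\log n)$ times that of $G$.

*Proof:* Take $n$ modules, and let $f$ count the idle processors. Then $L=\Lambda=n$, so Theorem 3 gives an encoding of total weight $O(n\log n)$.

Form $G$ from $n!$ copies of this encoding, one for each permutation of the modules, with all weights divided by $n!$. The copies share their module nodes and distinguished nodes. Since $f$ is symmetric in the modules, $F_G=f+C$ with $C=O(n\log n)$. Every permutation of the module nodes extends to a weight-preserving automorphism of $G$ that fixes the distinguished nodes.

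Put $r=\lceil(n-q)/2\rceil$. Form $G^+$ by joining $M_{2i-1}$ to $M_{2i}$ with weight two, for $i=1,\dots,r$.

Take an optimal labeling of $G$ for a $q$-grouping. Pair off equally labeled module nodes for as long as possible. At most $q$ nodes remain, so there are at least $r$ pairs. An automorphism carries $r$ of these pairs onto the ends of the added branches. The resulting labeling is optimal in $G$ and cuts no added branch, so it is also optimal in $G^+$.

A minimum cut between two sets of distinguished nodes is the best solution over all groupings into two groups that separate those sets. The argument just given applies to these groupings too. The minimum cut values therefore agree in the two graphs, which proves the statement about flows.

With all $n$ processors, the optimum of $G$ is $C$, and it requires the modules to be on distinct processors. In $G^+$, suppose that $e$ of the $r$ pairs are kept together. At least $e$ processors are idle, so the weight is at least $C+e+2(r-e)$. The optimum is $C+r$. It is attained by keeping these pairs together and otherwise using distinct processors, and it requires $e=r$. Property 3) follows. ∎

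## VIII. Summary and Conclusions

With three or more processors and auxiliary nodes, cutsets express every assignment objective. The least height satisfies
$$\tfrac13(L+\Lambda)\ \le\ H(f)\ \le\ O\bigl(\Lambda+L\log(2\min\{k,n\})\bigr),$$
and both ends are attained up to constant factors. The difficulty of computing $f$ affects the number of nodes in our network but does not enter these bounds. For running times and communication costs, the term $n\Delta_T$ in the height of Stone's graph can be replaced by $\Lambda_T+\Delta_T\log n$, and by nothing of smaller order. Our constants come from assignment testers and superconcentrators, and they are large.

Several questions remain.

1) Is there a formula that determines $H(f)$ within an absolute constant for every objective, as Theorem 4 does for Stone objectives?

2) Can the bound of Theorem 4 be attained without assignment testers, with constants small enough to be useful?

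3) Is the ratio $1+\Omega(1/(n\log n))$ in Theorem 5 of the largest possible order for two graphs that agree on all $(n-1)$-groupings?
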